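# Approximation by multivariate Erlang mixtures and phase-type distributions: exact rates in the number of phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors and in every dimension $d$, how well $\alpha$-Hölder probability densities on $\mathbb R_+^d$, $0<\alpha\le1$, can be approximated on a fixed cube by multivariate phase-type densities with $N$ phases. The targets are allowed to vanish. In every $L^p$ norm, $1\le p\le\infty$, the worst-case error has order
$$N^{-\alpha/2}\quad(d\le3),\qquad N^{-\alpha/2}(\log N)^{\alpha}\quad(d=4),\qquad N^{-2\alpha/d}\quad(d\ge5).$$
In particular, a logarithmic factor is necessary in dimension four and in no other dimension. The upper bounds are attained by acyclic chains whose densities are countable multivariate Erlang mixtures with a common rate. For $d\ge2$ they improve the rate $N^{-\alpha/(2d)}$ given by the direct representation of Nguyen's Szász–Mirakjan–Kantorovich mixtures. The lower bounds allow arbitrary rates, cycles and nonnegative rewards, and show that Nguyen's construction has optimal order when $d=1$.

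**Keywords:** multivariate Erlang mixtures; phase-type distributions; density approximation; lower bounds; critical dimension.

## 1 Introduction

Erlang mixtures are standard models for dependent losses and waiting times [10]. Much of their tractability comes from the fact that they can be generated by passing through exponential phases of a Markov chain. The number of phases is the size of the matrices in the resulting queueing and ruin calculations [5], and is therefore a natural measure of the cost of an approximation.

Weak denseness is known for multivariate Erlang mixtures [10] and for several multivariate phase-type classes [2, 4, 9]. Strong approximations of time-inhomogeneous models appear in [6]. Nguyen [15] recently proved rates for densities. His mixtures with common rate $n$ approximate a bounded $\alpha$-Hölder density on a cube with error $O(n^{-\alpha/2})$, using shapes of size $O(n)$ [15, Theorem 4.3 and Corollary 5.2]. A chain that records the vector of remaining shapes generates such a mixture with $O(n^d)$ phases. Thus $N$ phases give error $O(N^{-\alpha/(2d)})$.

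The classical obstruction is due to Aldous and Shepp [1]: a phase-type law of order $N$ has squared coefficient of variation at least $1/N$. See [16] for a strengthening, [8] for consequences for densities that vanish on intervals, and [3] for a recent matrix-exponential analogue. This bound does not directly control density approximation, because chains with cycles can oscillate on scales far below $N^{-1/2}$ (Remark 4.4). Matching upper and lower bounds are known for finite Gaussian mixtures approximating general ones [11]. We know of no published counterpart for the number of phases.

Our purpose is to find how far the rate from [15] can be improved when every Markov representation is allowed. In dimension one it cannot be improved. In dimensions two and three, a joint density costs only a constant factor more phases than a univariate one. From dimension five on, the limit is set by the $N^2$ available transitions. In dimension four, both the variance bound and the count of transitions suggest $N^{-\alpha/2}$. The two limits cannot be attained together, and the loss is exactly a factor of order $(\log N)^\alpha$.

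Several ingredients are borrowed. Joining two trees at their leaves is an idea from switching-circuit synthesis [18]. The cost of our trees is the dyadic sum familiar from branched transport with exponent $1/2$ [19]. The lower bounds use a martingale in the spirit of [1], Kingman's waiting-time argument [7], and the Rudin–Shapiro signs [17]. They also use the fact that a random set does not correlate with large sumsets [13], of which we prove the version needed.

Section 2 fixes notation. Section 3 states the approximation rates, and Section 4 states the results behind the lower bounds. All proofs are in Section 5.

## 2 Notation and technical preliminaries

Write $Q_M=[0,M]^d$. For $0<\alpha\le1$ and $H>0$, let $\mathcal H$ be the class of probability densities on $\mathbb R_+^d$ such that
$$|f(y)-f(z)|\le H\|y-z\|_2^\alpha\tag{2.1}$$
for all $y,z\in\mathbb R_+^d$. Positive constants $c,C$ depend at most on $d,\alpha,H,M$. Put
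$$\Phi_d(W)=\begin{cases}W^2,&d\le3,\\ W^2\log^2W,&d=4,\\ W^{d/2},&d\ge5,\end{cases}\qquad \rho_d(N)=\begin{cases}N^{-1/2},&d\le3,\\ N^{-1/2}\log N,&d=4,\\ N^{-2/d},&d\ge5.\end{cases}$$
Then $\Phi_d(W)\asymp N$ is equivalent to $1/W\asymp\rho_d(N)$.

**Definition 2.1.** A *reward chain of order $N$* is a continuous-time Markov chain $(J_t)$ with $N$ transient states, called phases, one absorbing state $\partial$, any initial law, and a reward vector $r(v)\in\mathbb R_+^d$ for each phase $v$. With $T$ the absorption time, its *output* is
$$X=\int_0^Tr(J_t)\,dt.$$
We write $\mathcal P_N$ for the set of densities of absolutely continuous outputs of order at most $N$.

The output laws form Kulkarni's class MPH\* [9]. We call a chain *Erlangian* if it is acyclic and every reward is a coordinate unit vector. An exponential law of rate at most $\beta$ is a geometric mixture of Erlang laws of rate $\beta$. Hence the density of an Erlangian chain, when it exists, is a countable multivariate Erlang mixture with a common rate.

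Let $\Omega_S$ be the event that the set $S$ of phases is never visited. For a phase $v$, put
$$p_v(t)=\mathbb P_v(J_t=v),\qquad G_v=\int_0^\infty p_v(t)\,dt,\qquad\gamma(v)=\int_0^1p_v(t)\,dt.$$
We use the following standard facts.

- **(F1)** Orders add under mixtures and independent sums. They do not increase under dilations or coordinate projections.
- **(F2)** By skipping phases with zero reward and changing time, we may assume $\|r(v)\|_1=1$ for all $v$. Then $T=\|X\|_1$. We assume this in all lower-bound arguments.
- **(F3)** Conditioning on $\Omega_S$ gives another reward chain, by Doob's transform. Neither the order nor the functions $p_v$ increase.
- **(F4)** We have $\int_t^{t+s}p_v\le\int_0^sp_v$. Under $\mathbb P_v$, the total time in $v$ is exponential with mean $G_v$, and the last exit time from $v$ has density $p_v/G_v$. Both are independent of the path after that exit. In particular,
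$$\mathbb P_v(t\le T\le t+1)\le\gamma(v)/G_v.\tag{2.2}$$
- **(F5)** Let $\tau$ be the first exit time from a set $U$ of phases. The path on $[0,\tau)$, read backwards, is a time-homogeneous absorbing Markov chain [14]. Its functions $p_v$ are those of the original chain killed on leaving $U$.

The Szász–Mirakjan–Kantorovich operator is
$$K_n\varphi(t)=\sum_{m\ge1}\Big(\int_{(m-1)/n}^{m/n}\varphi\Big)\,ne^{-nt}\frac{(nt)^{m-1}}{(m-1)!}=\mathbb E\,\varphi\Big(\frac{\Pi+\zeta}{n}\Big),$$
where $\Pi$ is Poisson with mean $nt$ and $\zeta$ is an independent uniform variable on $[0,1]$. The displacement $(\Pi+\zeta)/n-t$ has mean $1/(2n)$ and second moment $t/n+1/(3n^2)$; see [15, Section 2].

## 3 Convergence rates in the number of phases

**Theorem 3.1 (Exact rate).** *Let $d\in\mathbb N$, $0<\alpha\le1$ and $H,M>0$. For all sufficiently large $N$ and all $1\le p\le\infty$,*
$$c\,\rho_d(N)^\alpha\le\sup_{f\in\mathcal H}\ \inf_{g\in\mathcal P_N}\|f-g\|_{L^p(Q_M)}\le C\rho_d(N)^\alpha.$$

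The upper bound needs only a local hypothesis, as in [15].

**Theorem 3.2 (Erlang mixtures attain the rate).** *Let $f$ be a probability density on $\mathbb R_+^d$ that satisfies (2.1) on $Q_{M+1}$. For all $N\ge N_0(d,M)$, some Erlangian chain of order at most $N$ has a density $g$ with*
$$\|f-g\|_{L^\infty(Q_M)}\le C\rho_d(N)^\alpha.$$

**Corollary 3.3 (Total variation).** *Suppose that $H$ is sufficiently large in terms of $d,\alpha,M$. Over the densities in $\mathcal H$ that vanish outside $Q_M$, the worst-case $L^1(\mathbb R_+^d)$ distance to $\mathcal P_N$ has order $\rho_d(N)^\alpha$.*

**Remark 3.4.** These are worst-case statements. The hard densities depend on $N$ and vanish on part of the cube, so we claim no lower bound for classes bounded away from zero. The approximants in Theorem 3.2 have finitely many phases with unequal rates. Their common-rate expansions are in general infinite.

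## 4 Lower bounds in the number of phases

The lower bound reduces to a question with a fixed error tolerance. From now on,
$$\delta=1/100,\qquad\eta=\delta^5/50,\qquad\Lambda=\{W+1,\dots,2W\}^d.$$

**Definition 4.1.** A random vector $X$ *samples* a nonempty set $R\subseteq\Lambda$ if it can be coupled with a uniform point $Y$ of $R$ so that $\mathbb P(\|X-Y\|_1>\eta)\le\eta$.

**Theorem 4.2 (Sets that are hard to sample).** *For every $d$ and every sufficiently large power of two $W$, there is a set $R\subseteq\Lambda$ with $|R|\ge W^d/3$ such that every reward chain whose output samples $R$ has at least $c\,\Phi_d(W)$ phases. Here $c>0$ depends only on $d$.*

A Hölder density can contain a rescaled copy of $R$ only with small total mass. The next result isolates that copy without adding phases.

**Proposition 4.3 (Localization).** *Let $X$ be an output of order $N$, and let $T=\|X\|_1$. Suppose that $t_0>0$, $0<\theta\le1/4$, $\mathbb P(T\le t_0)>0$ and*
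$$\mathbb P(t_0<T\le3t_0)\le\theta^2\,\mathbb P(T\le t_0).$$
*Then the law of $X$ given $T\le t_0$ is within total variation distance $3\theta$ of an output law of order at most $N$.*

**Remark 4.4.** Consider a ring of $N$ phases of rate $N^2$, with absorption probability $1/N$ after each lap. Its generator has the eigenvalue
$$N^2\big((1-1/N)^{1/N}e^{2\pi i/N}-1\big)=-(1+2\pi^2)+2\pi iN+o(1).$$
Oscillations of wavelength $1/N$ therefore persist for times of order one. This is why the sets in Theorem 4.2 are chosen to be far from periodic.

## 5 Proofs and technical results

### 5.1 The construction

**Lemma 5.1 (Two trees).** *Let $W=4^L$ with $L\ge1$, and let $0<\sigma\le1$. There are variables $S_0,\dots,S_{W-1}$, each a finite (possibly empty) sum of independent exponentials, with $\mathbb ES_m=m$ and $\operatorname{Var}S_m\le\sigma$, such that the following holds. Every mixture of the laws $\bigotimes_{i=1}^d\operatorname{law}(S_{m_i})$ is the output law of an Erlangian chain of order at most $C\sigma^{-1}\Phi_d(W)$.*

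*Proof.* For $0\le q<2L$, choose weights $w_q$ proportional to $2^{q(1-d/4)}$ with sum one, and put $n_q=\lceil4^q/(\sigma w_q)\rceil$. For each nonzero binary digit of $m$, in position $q$, let $S_m$ contain an independent Erlang summand of shape $n_q$ and mean $2^q$. That summand has variance at most $\sigma w_q$.

Split a random index $m\in\{0,\dots,W-1\}^d$ as $m'+m''$, where $m'$ contains the digits in even positions and $m''$ those in odd positions. Arrange the possible values of each part as the leaves of a $2^d$-ary tree, with the most significant digits nearest the root.

The chain first walks from the root of the first tree to a leaf, following the conditional laws of the digits of $m'$. It then jumps to a leaf of the second tree according to the law of $m''$ given $m'$. Finally, it walks to the root of that tree. On an edge for position $q$, it passes through $n_q$ phases for each coordinate whose digit is one. Vertices take no time and need no phases. The output has the required law.

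There are at most $(2W/2^q)^{d/2}$ edges for position $q$. The order is therefore at most
$$C\sigma^{-1}W^{d/2}\sum_q\frac{2^{q(2-d/2)}}{w_q}=C\sigma^{-1}W^{d/2}\Big(\sum_{q<2L}2^{q(1-d/4)}\Big)^2\le C\sigma^{-1}\Phi_d(W).\qquad\square$$

Let $\chi$ be the quadratic B-spline, that is, the density of a sum of three independent uniform variables on $[0,1]$. It is supported on $[0,3]$, has a Lipschitz derivative, and satisfies
$$\sum_{m\in\mathbb Z}\chi(t-m)=1,\qquad\chi(t)=\frac14\sum_{i=0}^3\binom3i\chi(2t-i).\tag{5.1}$$
For $m\ge-2$, let $\chi_m$ be the restriction of $\chi(\cdot-m)$ to $\mathbb R_+$. With $n=\lceil1/\sigma\rceil$, define
$$\tilde\chi_m=K_n\chi_m\quad(-2\le m\le0),\qquad\tilde\chi_m(t)=\mathbb E\,\tilde\chi_0(t-S_m)\quad(0<m<W).$$
Here $\tilde\chi_0$ is extended by zero to negative arguments. Note that $\int\tilde\chi_m=\int\chi_m$.

**Lemma 5.2.** *For all $t\ge0$, we have $\sum_{-2\le m<W}|\tilde\chi_m(t)-\chi_m(t)|\le C\sigma$.*

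*Proof.* First let $m\le0$. For $t\le8$, Taylor's formula and the displacement moments give an error of at most $C/n$. For $t>8$, we have $\chi_m(t)=0$ and
$$K_n\chi_m(t)\le\mathbb P(\Pi\le3n)\le e^{3n-nt(1-1/e)}\le e^{-nt/4}.$$
Hence $|\tilde\chi_m(t)-\chi_m(t)|\le C\sigma(1+t)^{-2}$.

For $m>0$, put $Z=S_m-m$ and $y=t-m$. As a centered sum of independent exponentials, $Z$ satisfies $\mathbb EZ^4\le9\sigma^2$. Write
$$\tilde\chi_m(t)-\chi_m(t)=\mathbb E\big[(\tilde\chi_0-\chi)(y-Z)\big]+\mathbb E\big[\chi(y-Z)-\chi(y)+Z\chi'(y)\big].$$
Use the inequality $(1+|y-z|)^{-2}\le(1+|z|)^2(1+|y|)^{-2}$, together with the case $m=0$ in the first term and the compact support of $\chi''$ in the second. The absolute value is at most
$$C(1+|y|)^{-2}\,\mathbb E\big[(\sigma+Z^2)(1+|Z|)^2\big]\le C\sigma(1+|t-m|)^{-2}.$$
Summing over $m$ proves the lemma. $\square$

*Proof of Theorem 3.2.* For $j\ge2$ and $m\in\{-2,-1,\dots\}^d$, put $\chi_{j,m}(x)=\prod_i\chi_{m_i}(2^jx_i)$. Let $f_{j,m}$ be the infimum of $f$ on its support, and set
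$$f_j=\sum_mf_{j,m}\chi_{j,m},\qquad f_1=0.$$
Then $f_j\le f$ everywhere, and $f-f_j\le C2^{-j\alpha}$ on $Q_M$.

For $j\ge3$, expand $f_{j-1}$ at level $j$ using (5.1). The coefficient of $\chi_{j,m}$ is a convex combination of infima of $f$ over supports that contain the support of $\chi_{j,m}$. Consequently,
$$f_j-f_{j-1}=\sum_mc_{j,m}\chi_{j,m},\qquad c_{j,m}\ge0.$$
If all $m_i\le2^jM$, these supports lie in $Q_{M+1}$, so $c_{j,m}\le C2^{-j\alpha}$. The same bound holds for $j=2$, since (2.1) and $\int f=1$ give $f\le C$ on $Q_{M+1}$. Let $F_j$ be the part of the sum with all $m_i\le2^jM$. The omitted terms vanish on $Q_M$.

Fix a finest level $j_*$. For $2\le j\le j_*$, apply the two lemmas with $\sigma_j=2^{-3(j_*-j)/2}$ and a power of four $W_j>2^jM$ with $W_j\le C2^j$. Replace each $\chi_{m_i}$ in $F_j$ by $\tilde\chi_{m_i}$. The resulting function $\tilde F_j$ has the same integral as $F_j$, and
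$$\|\tilde F_j-F_j\|_\infty\le C2^{-j\alpha}\big((1+C\sigma_j)^d-1\big)\le C2^{-j\alpha}\sigma_j.$$
These errors sum to at most $C2^{-j_*\alpha}$.

Group the terms of $\tilde F_j$ by the vector $(\min(m_i,0))_{i\le d}$, which takes at most $3^d$ values. Up to normalization and dilation, each group is the density of a sum of two independent vectors. The first has a law covered by Lemma 5.1. The second has independent coordinates, each an Erlang mixture generated by a line of at most $3\lceil1/\sigma_j\rceil$ phases. Since $\Phi_d(2^j)\le4^{j-j_*}\Phi_d(2^{j_*})$, the total number of phases is at most
$$C\sum_{j=2}^{j_*}\sigma_j^{-1}\Phi_d(2^j)\le C\Phi_d(2^{j_*}),$$
where $C$ depends only on $d$ and $M$.

The function $\sum_j\tilde F_j$ has integral at most one. Assign the remaining mass to a product of $d$ exponential densities of rate $2^{-j_*}$. This adds $d$ phases and an error of at most $2^{-j_*}$. Taking $j_*$ as large as $N$ permits gives $2^{-j_*}\asymp\rho_d(N)$. $\square$

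### 5.2 Localization and reduction to Theorem 4.2

*Proof of Proposition 4.3.* Rescale so that $t_0=1$. Start with $S=\varnothing$. As long as some phase $v\notin S$ satisfies
$$\mathbb P_v(1<T\le2,\ \Omega_S)>\theta\,\mathbb P_v(T\le1,\ \Omega_S),$$
add one such phase to $S$. This step removes from $\Omega_S$ the event $F_v=\Omega_S\cap\{v\text{ is visited}\}$. The strong Markov property at the first visit to $v$ gives
$$\mathbb P(F_v,\ T\le1)\le\theta^{-1}\mathbb P(F_v,\ 1<T\le3).$$
The removed events are disjoint. Hence the final set satisfies $\mathbb P(\Omega_S^c,\ T\le1)\le\theta\,\mathbb P(T\le1)$.

For that set and each integer $j\ge0$, the Markov property at time $j$ gives
$$\mathbb P(j+1<T\le j+2,\ \Omega_S)\le\theta\,\mathbb P(j<T\le j+1,\ \Omega_S).$$
Thus $\mathbb P(T>1,\ \Omega_S)\le2\theta\,\mathbb P(T\le1)$. The symmetric difference of $\Omega_S$ and $\{T\le1\}$ has probability at most $3\theta\,\mathbb P(T\le1)$, so the two conditional laws are within $3\theta$. Now apply (F3). $\square$

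*Proof of Theorem 3.1, given Theorem 4.2.* By Theorem 3.2 and Hölder's inequality, only the lower bound for $p=1$ remains. Take the least admissible $W$ for which the bound in Theorem 4.2 exceeds $N$, and the corresponding set $R$. Put $h=M/(9dW)\asymp\rho_d(N)$.

Fix a smooth probability density $\psi$ on $\mathbb R^d$ supported in $\{\|x\|_1\le\eta\}$, and set
$$f_R(x)=|R|^{-1}h^{-d}\sum_{y\in R}\psi(x/h-y).$$
This density is supported in $\{\|x\|_1\le M/3\}$. It is bounded by $C$ and has Lipschitz constant at most $C/h$. Let $f_0$ be a smooth density that vanishes on $Q_M$ and has Hölder constant at most $H/2$; a sufficiently wide bump will do. With $\varepsilon=ch^\alpha$ and $c$ small,
$$f=\varepsilon f_R+(1-\varepsilon)f_0\in\mathcal H.$$

Let $\theta=\eta/4$, and suppose that $g\in\mathcal P_N$ satisfies $\|f-g\|_{L^1(Q_M)}\le\theta^2\varepsilon/2$. Under $g$,
$$\mathbb P(T\le M/3)\ge\varepsilon/2,\qquad\mathbb P(M/3<T\le M)\le\theta^2\varepsilon/2,$$
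and the law conditioned on $T\le M/3$ is within $\theta^2$ of $f_R$ in total variation. Proposition 4.3 gives an output of order at most $N$ whose law is within $4\theta=\eta$ of $f_R$. After division by $h$, this output samples $R$, contrary to the choice of $W$. Hence every $g\in\mathcal P_N$ has error at least $ch^\alpha$. $\square$

*Proof of Corollary 3.3.* If $f$ vanishes outside $Q_M$, then $\|f-g\|_{L^1(\mathbb R_+^d)}\le2\|f-g\|_{L^1(Q_M)}$ for every density $g$. This gives the upper bound. For the lower bound, repeat the preceding proof on $Q_{M/2}$ with $f_0$ supported in $(M/2,M)^d$. Such an $f_0$ exists when $H$ is large. $\square$

### 5.3 An occupation bound and dimensions at most three

Write $R^\eta$ for the closed $\eta$-neighborhood of $R$ in $\|\cdot\|_1$, and put $[x]=\lfloor x+1/2\rfloor$ coordinatewise. If $X$ samples a set of integer points, then $T$ is usually close to an integer. This forces the chain to pass through most phases quickly.

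**Lemma 5.3 (Occupation bound).** *If the output samples a subset of $\Lambda$, there is an event $\Omega_0$ with*
$$\mathbb P(\Omega_0)\ge1-90\eta,\qquad\mathbb E\Big[\mathbf 1_{\Omega_0}\int_0^T\gamma(J_t)\,dt\Big]\le16.$$

*Proof.* Put $\phi(v)=\mathbb E_ve^{2\pi iT}$ and $\phi(\partial)=1$. The martingale $Z_t=e^{2\pi i(t\wedge T)}\phi(J_t)$ has terminal value $e^{2\pi iT}$, and $\mathbb E|e^{2\pi iT}-1|\le9\eta$. By Doob's inequality, the event $\Omega_0=\{\sup_t|Z_t-1|\le1/10\}$ has probability at least $1-90\eta$.

Let $I_t=\operatorname{Im}Z_t$ and
$$V_t=\sup_{0\le s\le t}\big(I_t-I_s-(t-s)/2\big).$$
We claim that $\mathbb E\int_0^\infty V_t\,dt\le1$. On a time grid of mesh $e$, the corresponding process obeys $V'_{n+1}=(V'_n+\Delta_n-e/2)_+$, where the $\Delta_n$ are the increments of $I$. As in [7],
$$\mathbb E(V'_{n+1})^2\le\mathbb E(V'_n)^2-e\,\mathbb EV'_n+\mathbb E\Delta_n^2+e^2/4.$$
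Sum over a bounded time interval and use $\sum_n\mathbb E\Delta_n^2\le1$. Letting $e\to0$, Fatou's lemma proves the claim, since the paths of $I$ are right-continuous with finitely many jumps.

Suppose that $s<T$, $|Z_s-1|\le1/10$, $s\le t\le s+1/8$ and $J_t=J_s$. Then $Z_t=Z_se^{2\pi i(t-s)}$. Because $2\pi(\cos(\pi/4)-1/10)>1$, we get $I_t-I_s\ge t-s$, and hence $t-s\le2V_t$. It follows that
$$\mathbb E\int_0^T\mathbf 1\{|Z_s-1|\le\tfrac1{10}\}\int_s^{s+1/8}\mathbf 1\{J_t=J_s\}\,dt\,ds\le2\,\mathbb E\int_0^\infty V_t\,dt\le2.$$
By (F4), the inner integral has conditional mean at least $\gamma(J_s)/8$ given the past at time $s$. $\square$

*Proof of Theorem 4.2 for $d\le3$.* It suffices to treat $d=1$. For $d=2,3$, multiply the resulting set by $\{W+1,\dots,2W\}^{d-1}$ and project on the first coordinate.

The Rudin–Shapiro construction [17] gives signs $(\xi_y)_{y\in\Lambda}$ with $|\sum_y\xi_ye^{iyt}|^2\le2W$ for all real $t$. Put $\xi_y=0$ off $\Lambda$, and let $R=\{y:\xi_y=1\}$. Taking $t=0$ shows that $|R|\ge W/3$ for large $W$.

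Let $L_v$ be the total time spent in $v$. Start with $S=\varnothing$. As long as some $v\notin S$ satisfies $\mathbb E[L_v;\Omega_S]>200\gamma(v)$, add one such phase to $S$. We show that these steps remove only a limited amount of probability.

Consider one step. Let $\mu_v$ be the law of $T$ restricted to the event $\Omega_S\cap\{v\text{ is visited}\}$, and let $q_v$ be its mass. In the chain conditioned on $\Omega_S$ and started at $v$, let $G$ be the mean total time in $v$. Then $q_vG>200\gamma(v)$.

Run a Poisson clock at rate $1/G$ while this chain is in $v$. By (F4), it rings with probability $1/2$. Let $\kappa$ be the law of the time of the first ring, given that there is one. The strong Markov property at that time gives
$$\kappa*\mu_v\le2\mu_v.\tag{5.2}$$
By (F3) and (F4), every unit interval has $\kappa$-mass at most $2\gamma(v)/G<q_v/100$.

Let $\bar\kappa$ be the image of $\kappa$ under $[\cdot]$, and put $E_v=\{y\in\mathbb Z:\bar\kappa(R-y)\ge3/4\}$. Parseval's identity gives
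$$\frac{|E_v|}4\le\sum_y\Big|\sum_j\bar\kappa(j)\xi_{y+j}\Big|^2\le2W\sum_j\bar\kappa(j)^2\le\frac{Wq_v}{50}.$$
If both $t$ and $t+s$ lie in $R^\eta$, then $[t+s]=[t]+[s]$. So, for $t\in R^\eta$ with $[t]\notin E_v$, a $\kappa$-distributed shift leaves $R^\eta$ with probability at least $1/4$. By (5.2),
$$q_v\le9\mu_v\big((R^\eta)^c\big)+\mu_v\{t:[t]\in E_v\}.$$

The events removed at different steps are disjoint. Hence $|\bigcup_vE_v|\le0.08W$, and the final set satisfies $\mathbb P(\Omega_S^c)\le0.24+10\eta$. The stopping rule also gives
$$\mathbb E\Big[\mathbf 1_{\Omega_S}\int_0^T\frac{dt}{\gamma(J_t)}\Big]\le200N.$$
Combine this with Lemma 5.3 and Markov's inequality. With probability at least $0.56-101\eta>0$, we have simultaneously
$$T\ge W,\qquad\int_0^T\gamma(J_t)\,dt\le160,\qquad\int_0^T\frac{dt}{\gamma(J_t)}\le2000N.$$
The Cauchy–Schwarz inequality yields $W^2\le320000N$. $\square$

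### 5.4 Two properties of a random set

Let $d\ge4$ and $k=\lceil\log^5W\rceil$. Take independent uniform signs $(\xi_y)_{y\in\Lambda}$, and put $R=\{y:\xi_y=1\}$. Limits below are as $W\to\infty$.

Let $\mathbb L=\frac18\mathbb N_0^d$ and $\langle x\rangle=\lfloor8x\rfloor/8$. A *box* is a level set of $\langle\cdot\rangle$. For a measure $a$, write $\|a\|$ for its largest box mass. At most $8^d$ points of $\mathbb L$ round to a given integer point. Also, for $y\in\mathbb Z^d$,
$$\|A+D+B-y\|_1\le\eta\quad\Longrightarrow\quad[\langle A\rangle+\langle D\rangle+\langle B\rangle]=y.\tag{5.3}$$

**Lemma 5.4 (Sumsets).** *With probability tending to one, all probability laws $a,b$ on $\mathbb R_+^d$ with $\|a\|,\|b\|\le1/k$ satisfy $(a*b)(R^\eta)\le4/5$.*

*Proof.* Let $n=\lceil17d\log(25W)\rceil$. Consider $x_1,\dots,x_n,z_1,\dots,z_n\in\mathbb L$ for which the $n^2$ points $[x_i+z_j]$ are distinct. By Hoeffding's inequality, the probability that at least three quarters of these points lie in $R$ is at most $e^{-n^2/8}$.

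A point $x_i$ or $z_j$ outside $[0,3W]^d$ contributes no sum in $R$, so at most $(25W)^{2dn}$ configurations need be considered. By the union bound, with probability tending to one, none has three quarters of its sums in $R$.

Fix such an $R$. Draw $n$ independent points from each of $a$ and $b$, and apply $\langle\cdot\rangle$. The rounded sums fail to be distinct with probability at most $8^dn^4/k=o(1)$. Taking the expected fraction of sums in $R$ and using (5.3) gives $(a*b)(R^\eta)\le3/4+o(1)$. $\square$

**Lemma 5.5 (Small decompositions).** *There is $c_1=c_1(d)>0$ for which the following holds with probability tending to one. No vector that samples $R$ can be written as $X=A+D+B$, with summands in $\mathbb R_+^d$, so that (a)–(c) below hold. Here $u,v$ are random labels, each taking at most $W^{3d/4}$ values, and $1\le\ell\le W$ is an integer.*

- *(a) Given $(u,v,D)$, the vectors $A$ and $B$ are independent, with laws $a_u$ and $b_v$.*
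- *(b) With probability at least $1-6\delta$, we have $\|D\|_1<\ell$, the box of $A$ has $a_u$-mass at least $k^{-2}$, and the box of $B$ has $b_v$-mass at least $k^{-2}$.*
- *(c) $\ell^d\big(\sum_u\|a_u\|\big)\big(\sum_v\|b_v\|\big)\le c_1W^d$.*

*Proof.* Push each $a_u$ and $b_v$ forward to $\mathbb L$. Discard the atoms outside $[0,3W]^d$ and those of mass below $k^{-2}$. Round the remaining masses down to multiples of $k^{-3}$. We call the resulting families $(\bar a_u),(\bar b_v)$, together with $\ell$, a *dictionary*. It still satisfies (c). The number of possible dictionaries is at most
$$\exp\big(CW^{3d/4}k^2\log W\big).\tag{5.4}$$

Fix a dictionary before choosing the signs. For labels $u,v$, a shift $e\in\mathbb L\cap[0,\ell)^d$ and a level $j\ge0$, define the *piece*
$$\nu_{u,v,e,j}(y)=\sum\bar a_u(x)\bar b_v(z),\qquad y\in\mathbb Z^d.$$
The sum runs over the pairs $(x,z)$ with
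$$[x+e+z]=y,\qquad 2^{-j-1}<\min(\bar a_u(x),\bar b_v(z))\le2^{-j}.$$

A piece has total mass at most one and at most $4^{j+1}$ atoms, each of mass at most $2\cdot8^d2^{-j}$. It is nonzero only if $2^j\le k^2$ and $4^{j+1}\|\bar a_u\|\|\bar b_v\|\ge1$. By (c), the support sizes of the pieces of level $j$ therefore sum to at most
$$8^d16^{j+1}c_1W^d.\tag{5.5}$$

Call a point *popular* if it lies in the supports of more than $k^9$ pieces. By (5.5), there are at most $Cc_1W^d/k$ popular points. Let $\xi'$ equal $\xi$ at the unpopular points of $\Lambda$, and zero elsewhere.

Call a piece $\nu$ of level $j$ *biased* if $j<20$ or $\sum_y\nu(y)\xi'_y>2^{-j/4}$. For $j\ge20$, Hoeffding's inequality bounds the probability of this by $\exp(-2^{j/2}/(4\cdot8^d))$. Let $Z$ consist of the popular points and the supports of all biased pieces. By (5.5),
$$\mathbb E|Z|\le Cc_1W^d\le W^d/100$$
when $c_1$ is small.

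Changing one sign changes $|Z|$ by at most $4k^{13}$. The bounded differences inequality [12] gives
$$\mathbb P(|Z|>W^d/50)\le\exp(-cW^d/k^{26}).$$
In view of (5.4), with probability tending to one, $|R|\ge W^d/3$ and $|Z|\le W^d/50$ for every dictionary.

Fix such signs, and suppose that a decomposition exists. Using its dictionary, put
$$\bar\mu=\sum_{u,v,e}\mathbb P(u,v,\langle D\rangle=e)\sum_j\nu_{u,v,e,j}.$$
By (a), this measure is dominated by the law of $[\langle A\rangle+\langle D\rangle+\langle B\rangle]$. By (5.3), that law is within $\eta$ of the uniform law on $R$ in total variation. By (b), the mass of $\bar\mu$ is at least $(1-6\delta-\eta)(1-1/k)^2\ge0.93$.

It follows that $\bar\mu(Z)\le0.07$ and $\bar\mu(R\setminus Z)\ge0.86$, so
$$\sum_y\bar\mu(y)\xi'_y\ge0.72.$$
However, the unbiased pieces contribute at most $\sum_{j\ge20}2^{-j/4}<0.2$ to this sum, and the biased pieces contribute at most $\bar\mu(Z)\le0.07$. This is a contradiction. $\square$

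### 5.5 Cutting the chain and dimensions at least four

For large $W$, fix a set $R$ with $|R|\ge W^d/3$ that has the properties in Lemmas 5.4 and 5.5. Consider any chain whose output samples $R$, and write $X_t=\int_0^tr(J_s)\,ds$.

A *list* is a union of at most $k/\delta$ boxes. A probability law is *concentrated* if some list has mass at least $1-\delta$. If a law is not concentrated, its boxes of mass below $\delta/k$ carry total mass greater than $\delta$. It then dominates $\delta$ times a probability law to which Lemma 5.4 applies. Hence, if neither $a$ nor $b$ is concentrated,
$$(a*b)\big((R^\eta)^c\big)\ge\delta^2/5.\tag{5.6}$$

The next lemma shows that the chain must contain a transition resembling the jump between the two trees of Lemma 5.1.

**Lemma 5.6 (Cut).** *There are a set $U$ of phases, with first exit time $\tau$, and lists $\mathcal L_x^-,\mathcal L_z^+$ such that*
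$$\mathbb P\big(X_\tau\in\mathcal L^-_{J_{\tau-}},\ X-X_\tau\in\mathcal L^+_{J_\tau}\big)\ge1-3\delta.$$
*Here $J_{0-}$ is an additional symbol $*$.*

*Proof.* We shrink $U$, starting from the set of all phases. For each state $z\notin U$, we maintain a set $\Gamma_z$ of paths starting at $z$. Whenever $\mathbb P_z(\Gamma_z)>0$, the output law under $\mathbb P_z(\cdot\mid\Gamma_z)$ will be concentrated. Initially only $\partial$ lies outside $U$, and $\Gamma_\partial$ consists of the constant path. Let $\Omega$ be the event that the path from time $\tau$ onwards belongs to $\Gamma_{J_\tau}$.

For $u\in U$, let $L_u$ be the time spent in $u$ before $\tau$. Call $u$ *active* if $F_u=\Omega\cap\{L_u>0\}$ has positive probability. For active $u$, define
$$a_u(\cdot)=\frac1{\mathbb EL_u}\,\mathbb E\int_0^\tau\mathbf 1\{J_t=u,\ X_t\in\cdot\}\,dt,\qquad b'_u(\cdot)=\mathbb P_u(X\in\cdot\mid\Omega).$$
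Perform either of the following operations on an active phase, as long as one is possible.

1. If $b'_u$ is concentrated, remove $u$ from $U$, and let $\Gamma_u$ be the set of paths in $\Omega$ that start at $u$. The event $\Omega$ is unchanged.
2. If neither $a_u$ nor $b'_u$ is concentrated, remove $u$ from $U$ and put $\Gamma_u=\varnothing$. The event $\Omega$ loses exactly $F_u$.

Consider the second operation. Given $F_u$, the variable $L_u$ is exponential, by (F4) for the chain stopped at $\tau$. The Markov property and the Cauchy–Schwarz inequality give, for every measurable set $E$,
$$(a_u*b'_u)(E)=\frac{\mathbb E[L_u\mathbf 1\{X\in E\}\mid F_u]}{\mathbb E[L_u\mid F_u]}\le\sqrt{2\,\mathbb P(X\in E\mid F_u)}.$$
By (5.6), $\mathbb P(X\notin R^\eta\mid F_u)\ge\delta^4/50$. The lost events are disjoint, and $\mathbb P(X\notin R^\eta)\le\eta$. Therefore $\mathbb P(\Omega^c)\le50\eta/\delta^4=\delta$ throughout.

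When the procedure stops, $a_u$ is concentrated for every active $u$. Given $\Omega$ and $J_{\tau-}=u$, the vector $X_\tau$ has law $a_u$, or is zero if $u=*$. Given $\Omega$ and $J_\tau=z$, the law of $X-X_\tau$ is concentrated by construction. Choosing the corresponding lists proves the lemma. $\square$

In dimension four we also need a small set of phases that the chain meets soon after the cut.

**Lemma 5.7 (Hitting set).** *Consider an absorbing chain with a given initial law, a set $F$ of phases, weights $w_v>0$, and $\lambda>0$. There is a set $S\subseteq F$ such that the expected time spent in $F$ before hitting $S$ is at most $2\lambda$, and*
$$\sum_{v\in S}\frac{w_v}{G_v}\le\frac2\lambda\sum_{v\in F}w_v.$$

*Proof.* We may assume $F\ne\varnothing$. Include each $v\in F$ in $S$ independently, with probability $\pi_v=\min(1,G_v/\lambda)$. Let $q_v$ be the probability, averaged over $S$, that $v$ is reached before $S\setminus\{v\}$.

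The expected time in $v$ before hitting $S$ is at most $q_v(1-\pi_v)G_v\le\lambda q_v\pi_v$. Since $q_v\pi_v$ is the probability that $S$ is first hit at $v$, these bounds sum to at most $\lambda$. Also,
$$\mathbb E\sum_{v\in S}w_v/G_v\le\lambda^{-1}\sum_{v\in F}w_v.$$
Divide the two quantities by their respective bounds and add them. The sum is at most two for some $S$. $\square$

*Proof of Theorem 4.2 for $d\ge4$.* Suppose that the chain has order $N\le\varepsilon\Phi_d(W)$, where $\varepsilon=\varepsilon(d)$ will be chosen small and $W$ is then taken large. Let $U$ and $\tau$ be as in Lemma 5.6. We construct a decomposition forbidden by Lemma 5.5.

*The decomposition.* For sets of phases $S^-\subseteq U$ and $S^+$, chosen below, put
$$\tau^-=\sup\{t<\tau:J_t\in S^-\},\qquad\tau^+=\inf\{t\ge\tau:J_t\in S^+\cup\{\partial\}\},$$
with $\sup\varnothing=0$. Let $u\in S^-\cup\{*\}$ be the state just before $\tau^-$, and let $v=J_{\tau^+}$. Set
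$$A=X_{\tau^-},\qquad D=X_{\tau^+}-X_{\tau^-},\qquad B=X-X_{\tau^+}.$$
Each label takes at most $N+1\le W^{3d/4}$ values.

Given $J_{\tau-}$, the paths before and after $\tau$ are independent. Apply the strong Markov property to the later path at $\tau^+$, and to the reversed earlier path (F5) when it hits $S^-$. This shows that, given $u,v$ and the segment of the path between $\tau^-$ and $\tau^+$, the vectors $A$ and $B$ are independent. Their laws are the output law $a_u$ of the reversed chain started at $u$, and the output law $b_v$ of the original chain started at $v$. The laws $a_*$ and $b_\partial$ are point masses at zero. Thus (a) holds.

If $X-X_\tau\in\mathcal L^+_{J_\tau}$, then $B$ lies in one of at most $2^dk/\delta$ boxes determined by the conditioning. The probability that this happens while the box of $B$ has $b_v$-mass below $k^{-2}$ is at most $2^d/(\delta k)=o(1)$. The same argument applies to $A$. By Lemma 5.6, condition (b) therefore holds as soon as
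$$\mathbb P(\|D\|_1\ge\ell)\le2\delta.\tag{5.7}$$

*The case $d\ge5$.* Take $S^-=U$, let $S^+$ contain all phases, and put $\ell=1$. Then $D=0$. The left side of (c) is at most $(N+1)^2\le4\varepsilon^2W^d$. For small $\varepsilon$, this contradicts Lemma 5.5.

*The case $d=4$.* Let $s$ range over the powers of two in $[W^{-1/2},W^{-1/4}]$, and let $q\asymp\log W$ be their number. With $\Omega_0$ from Lemma 5.3, put
$$\Theta_s=\mathbb E\Big[\mathbf 1_{\Omega_0}\int_0^T\mathbf 1\{\gamma(J_t)>s\}\,dt\Big],\qquad\Sigma_s=\sum_{v:\,\gamma(v)\le s}\gamma(v).$$
Summing geometric series gives
$$\sum_ss\,\Theta_s\le32,\qquad\sum_s\Sigma_s/s\le2N.$$
Hence some $s$ satisfies both $s\Theta_s\le64/q$ and $\Sigma_s/s\le4N/q$. These two factors of $q$ are the source of $\log^2W$. With $\lambda=1/(sq)$, we have $1\le\lambda\le W^{1/2}$ and
$$\Theta_s\le64\lambda,\qquad\frac{\Sigma_s}{\lambda}\le\frac{4N}{q^2\lambda^2}\le\frac{C\varepsilon W^2}{\lambda^2}.$$

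Apply Lemma 5.7 to the phases with $\gamma(v)\le s$, using the weights $\gamma(v)$. For the chain after $\tau$, this gives $S^+$. For the reversed chain before $\tau$, with its own values of $G_v$, it gives $S^-$.

Since $\|D\|_1=\tau^+-\tau^-$, we obtain
$$\mathbb E[\mathbf 1_{\Omega_0}\|D\|_1]\le\Theta_s+4\lambda\le68\lambda.$$
By Markov's inequality, (5.7) holds with $\ell=\lceil68\lambda/\delta\rceil\le W$.

On a box, $\|x\|_1$ varies by less than one. Thus (2.2) gives $\|b_v\|\le\gamma(v)/G_v$, and
$$\sum_{v\in S^+\cup\{\partial\}}\|b_v\|\le1+\frac{2\Sigma_s}{\lambda}\le\frac{C\varepsilon W^2}{\lambda^2}$$
for large $W$. The same bound holds for $\sum_u\|a_u\|$, because by (F5) the functions $p_v$ of the reversed chain are at most those of the original chain. The left side of (c) is therefore at most
$$C\lambda^4\Big(\frac{\varepsilon W^2}{\lambda^2}\Big)^2=C\varepsilon^2W^4,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, this contradicts Lemma 5.5. $\square$
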